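# Differential Privacy and SPARQL Property Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient differentially private query answering has concentrated on queries with a fixed number of joins. Property paths, the recursive part of SPARQL, fall outside this class. For them, the generic Shifted Inverse mechanism has error at most the down sensitivity $\mathrm{DS}_r$, the largest number of answers lost by removing $r=O(\varepsilon^{-1}\log N)$ individuals. It takes quasi-polynomial time on graphs with $N$ triples. We give polynomial-time $\varepsilon$-differentially private mechanisms for counting distinct answers, for a fixed query and fixed $\varepsilon,\eta>0$, when each individual owns a star of triples and the size bound $N$ is public. Their error is at most $(1+\eta)\mathrm{DS}_r$ with probability $1-\eta$. For tree-like queries, which include all trees of property paths with one counted variable, the radius is $r=O(\varepsilon^{-1}\log N)$ for large $N$, and this order is optimal. For arbitrary unions of conjunctions of property paths, the radius is $O(N^\xi)$ for any fixed $\xi>0$. No bound on predicate multiplicities is needed. The ownership assumption cannot be dropped. If triples have arbitrary owners, the randomized Exponential Time Hypothesis rules out radius $N^{o(1)}$ in polynomial time, even for a single path to a constant.

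**Keywords:** Differential Privacy, SPARQL, property paths, down sensitivity, important separators

## 1. Introduction

Much of what people regard as private concerns their connections: whom they know, who employs them, what they own. Knowledge graphs exist to follow such connections, often through chains of unknown length. A statistic about these chains can expose a person who is not counted in it, since that person may be the only link between many others.

Differential privacy [2] limits what a released statistic reveals about any individual. For relational queries there is a developed theory of how to achieve it with noise adapted to the database at hand [3, 4, 5]. Buil-Aranda, Lobo and Olmedo [1] carried this approach to RDF. Their *dp-schema* divides a graph into star-shaped contributions. Their mechanism covers counting queries over a class of basic graph patterns, given public bounds on predicate multiplicities. They ask whether DISTINCT queries can be made less dependent on those bounds.

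These methods rely on each match having bounded size. A property path such as `?x knows+ Alice` has matches of unbounded size, and there may be exponentially many of them. Multiplicity bounds do not help. Even if everybody declares a single acquaintance, one person can disconnect almost everyone from Alice.

The appropriate accuracy benchmark is known. The Shifted Inverse mechanism [6] answers any monotone count with error at most the down sensitivity $\mathrm{DS}_r$, for $r=O(\varepsilon^{-1}\log N)$. However, it examines all sets of $r$ individuals, and black-box methods cannot avoid such a cost [7]. The question is whether navigational queries admit this accuracy efficiently.

We prove three results. In each, the query and $\varepsilon,\eta$ are fixed, and $N$ is a public bound on the number of triples.

1. Under a dp-schema, every *tree-like* query has a polynomial-time $\varepsilon$-differentially private mechanism with error at most $(1+\eta)\mathrm{DS}_r$ with probability $1-\eta$, where $r=O(\varepsilon^{-1}\log N+\varepsilon^{-3})$ (Theorem 1).
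2. Under a dp-schema, every union of conjunctions of property paths has such a mechanism with $r=O(N^\xi)$, for any fixed $\xi>0$ (Theorem 2).
3. With arbitrary ownership of triples, radius $N^{o(1)}$ is unattainable in polynomial time, assuming the randomized Exponential Time Hypothesis (Theorem 3).

The dp-schema was introduced to say who is protected, and it turns out also to make recursion tractable. The reason is that it turns individuals into vertices of a flow network. For tree-like queries we show that the relevant cuts of this network form an enumerable family of polynomial size. We do not know whether logarithmic radius is attainable for all the queries in the second result.

Sections 2 and 3 recall differential privacy and dp-schemas. Section 4 describes the queries and their evaluation. Section 5 constructs the mechanisms, and Section 6 proves the lower bounds. Section 7 discusses related work and Section 8 concludes.

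## 2. Preliminaries about Differential Privacy

### 2.1. Definition

A dataset $G$ consists of the contributions of individuals. We write $G-U$ for the result of removing the individuals in $U$. Two datasets are *neighbors* if one is obtained from the other by removing one individual.

**Definition 1.** A randomized algorithm $\mathcal A$ is *$\varepsilon$-differentially private* ($\varepsilon$-DP) if $\Pr[\mathcal A(G)\in O]\le e^\varepsilon\Pr[\mathcal A(H)\in O]$ for all neighbors $G,H$ and all sets $O$ of outputs.

Such an algorithm is $2\varepsilon$-DP for replacement of an individual, the notion used in [1]. We use two standard facts.

- Privacy parameters add under adaptive composition.
- Suppose each score $L_i(G)$ changes by at most 1 between neighbors. Then choosing $i$ with probability proportional to $e^{-\varepsilon L_i(G)/2}$ is $\varepsilon$-DP [8].

As usual, we assume exact sampling from explicitly given distributions.

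### 2.2. Realization via Down Sensitivity

**Definition 2.** The *down sensitivity* of a monotone count $f$ at radius $r$ is
$$\mathrm{DS}_r(G)=\max_{|U|\le r}\big(f(G)-f(G-U)\big).$$

If $f$ takes values in $\{0,\dots,R\}$, Shifted Inverse has error at most $\mathrm{DS}_r(G)$ with probability $1-\eta$, for $r=O(\varepsilon^{-1}\log(R/\eta))$ [6].

This guarantee is near-optimal around every dataset. Remove a maximizing set $U$ one individual at a time. Some step changes $f$ by at least $\mathrm{DS}_r(G)/r$. On one of the two datasets of that step, any $\varepsilon$-DP mechanism errs by at least $\mathrm{DS}_r(G)/(2r)$ with probability at least $1/(1+e^\varepsilon)$.

## 3. Differential Privacy over RDF Graphs

An RDF graph is a finite set of triples $(s,p,o)$. We use the privacy schemas of [1] in the following form.

**Definition 3.** A *dp-schema* partitions a finite set of predicates into *stars*, and declares for each predicate whether its *center* is the subject or the object. The *owner* of a triple is the pair formed by the star of its predicate and the term in its center position. The *individuals* of a graph are the owners of its triples.

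Removing an individual removes the triples it owns. Our datasets are all graphs over the predicates of a fixed schema with at most $N$ triples, where $N\ge2$ is public. An individual may own any number of them.

**Example 3.1.** Take a star of people with predicates `knows` and `livesIn`, a star of companies with `employs` and `subsidiaryOf`, and a star of places with `partOf`. Let all centers be subjects. Alice then owns the triples stating whom she knows and where she lives.

## 4. Queries

### 4.1. Supported queries

A *path pattern* $(z,e,z')$ consists of two variables and a regular expression $e$ over predicates and their inverses. It holds when some walk from the value of $z$ to the value of $z'$ spells a word of $e$. A *triple pattern* is the case where $e$ is one letter.

We assume that the language of $e$ is nonempty and excludes the empty word. Zero-length matches on terms of the graph can be written with a union, by identifying the two endpoints.

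A *conjunct* is an existentially quantified conjunction of path patterns and filters, in which every variable occurs in some pattern. A filter is a condition on the values of variables, evaluated at unit cost. Constants are expressed by filters.

A *query* $Q$ is a finite union of conjuncts with the same $n\ge1$ free variables. We release the number of distinct answers,
$$f(G)=|Q(G)|\le R:=(2N)^n .$$

**Definition 4.** A formula is *tree-like* if it has the form $\exists\bar y\,(\alpha_1\wedge\dots\wedge\alpha_m)$, $m\ge0$, where each $\alpha_i$ is a triple pattern, a filter, or a *branch*
$$\exists z'\,\big((z,e,z')\wedge\psi(z')\big).$$
Here $\psi$ is tree-like and has no free variable other than $z'$. A query is tree-like if all its conjuncts can be written in this form.

The class contains all basic graph patterns with filters and projection, cyclic or not. It also contains all trees of path patterns with one counted variable and single-variable filters. It does not contain the query that counts the pairs matching `?x knows+ ?y`.

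**Example 4.1.** The following query over the schema of Example 3.1 is tree-like.

```
SELECT (COUNT(DISTINCT ?x) AS ?count) WHERE {
  ?x knows+ ?y .
  ?y ^employs/subsidiaryOf* Acme .
  ?y livesIn/partOf* Washington . }
```

### 4.2. Evaluation decomposition

Give each occurrence of a pattern in $Q$ its own automaton, with one initial state, one final state and no empty transitions. A triple pattern gets a single transition. Let $q$ be the total number of transitions.

A *role* is a pair $(u,\iota)$ of an individual and a transition. Write $V(G)$ for the set of roles of $G$, and $V_u$ for the $q$ roles of $u$.

A match of an answer $a$ consists of a conjunct, an assignment that satisfies its filters and produces $a$, and an accepting run along a suitable walk for each pattern. Its *witness* is the set of roles $(u,\iota)$ such that $\iota$ reads a triple of $u$ in the match. Witnesses are nonempty, and they have the following property.

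> **(W)** If $G=G'-u$, the witnesses of $a$ in $G$ are exactly its witnesses in $G'$ that avoid $V_u$.

A set $S$ of roles *kills* $a\in Q(G)$ if it meets every witness of $a$. Let $\mathrm{kill}(S)$ be the set of answers that it kills. Removing the individuals that occur in $S$ shows that
$$|\mathrm{kill}(S)|\le \mathrm{DS}_{|S|}(G).\tag{1}$$

The *product network* has a node $(v,\sigma)$ for each term $v$ of $G$ and each automaton state $\sigma$, and a node for each role. Suppose a transition $\iota$ from $\sigma$ to $\sigma'$ can read a triple of $u$, moving from $v$ to $v'$. We then add the arcs
$$(v,\sigma)\to(u,\iota)\to(v',\sigma').$$

All triples of $u$ with a given predicate share their center. Hence each role has at most one in-neighbor or at most one out-neighbor, and every passage through a role corresponds to an actual triple. So walks in the network correspond exactly to runs. This is the only place where the dp-schema is used.

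For tree-like queries, the joins can be built into the network as well.

**Definition 5.** A *layered AND-OR graph* is a directed graph, possibly cyclic, whose nodes are AND nodes or OR nodes and have levels in $\{1,\dots,d\}$. Arcs lead from a node to its *children*, subject to three conditions.

- Children of an OR node are on its own level.
- An AND node has at most $m$ children, all of them OR nodes on lower levels.
- Some OR nodes are *deletable*, and their children are OR nodes.

Given a set $S$ of deletable nodes, the *alive* nodes form the least set that contains every AND node whose children are all alive and every OR node outside $S$ with an alive child. The remaining nodes form $\mathrm{Dead}(S)$.

**Lemma 1.** For a fixed tree-like query one can build in polynomial time a layered AND-OR graph, with $d,m=O(1)$, whose deletable nodes are the roles. Each answer $a$ has an OR node that lies in $\mathrm{Dead}(S)$ exactly when $S$ kills $a$.

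*Proof.* Give a separate level to each triple pattern, each branch, each quantified conjunction and the final union, working upward from subformulas. For each such $\varphi$ and each assignment $\mu$ of its free variables to terms of $G$, define an OR node $[\varphi,\mu]$ as follows.

- *Triple pattern.* If the triple is present, $[\varphi,\mu]$ points to the corresponding role. Each role of this pattern points to an OR node whose child is an AND node without children.
- *Branch.* Take the product network of its pattern, with all nodes as OR nodes, and let $[\varphi,v]$ be $(v,\text{initial})$. Give each $(v',\text{final})$ an additional AND child whose only child is $[\psi,v']$.
- *Conjunction.* Give $[\varphi,\mu]$ one AND child for each extension of $\mu$ that satisfies the filters. The children of that AND node are the nodes of the remaining $\alpha_i$ under this extension.
- *Union.* Give $[Q,a]$ one AND child for each conjunct $\varphi$, whose only child is $[\varphi,a]$.

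By induction, $[\varphi,\mu]$ is alive exactly when $\varphi$ has a match extending $\mu$ that avoids $S$. ∎

## 5. Towards Differential Privacy for Property Paths

Fix $\varepsilon\in(0,1]$ and $\eta\in(0,1/2]$. Constants in asymptotic notation may depend on $Q$ and $\eta$.

### 5.1. Preliminary notions

Shifted Inverse uses the smallest count obtainable by removing a given number of individuals. We replace this number by a budget that may grow *multiplicatively* from one neighbor to the next. Convexity will let us stop after $O(\varepsilon^{-1}\log\log N)$ growth steps, so that the budget stays small. Set
$$\gamma=\frac1{\lceil 4000/(\varepsilon\eta^2)\rceil},\qquad \Lambda=(1+\gamma)^2,\qquad h=2+\frac1\gamma,\qquad B_j=\frac{\Lambda^j}{\gamma},$$
$$I=\lceil\log_2R\rceil,\qquad J=\Big\lceil\frac4\varepsilon\ln\frac{2(I+1)}\eta\Big\rceil,\qquad B^*=B_{2J+h+2}.$$
Since $\Lambda\le e^{2\gamma}$ and $16\gamma/\varepsilon\le1/2$, we have $B^*=O(\varepsilon^{-1}\sqrt{\log N})$.

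**Definition 6.** A *profile* assigns to each graph $G$ a convex non-increasing function $y_G:[0,\infty)\to[0,f(G)]$ such that, whenever $G=G'-u$,
$$y_G(B)\le y_{G'}(B)\qquad\text{and}\qquad y_{G'}\big((1+\gamma)(B+1)\big)\le y_G(B).\tag{2}$$
It has *radius* $r$ if, for every $G$,
$$f(G)-y_G(B^*)\le(1+\eta/10)\,\mathrm{DS}_r(G)+1/10.\tag{3}$$

**Lemma 2.** A profile of radius $r$ yields an $\varepsilon$-DP mechanism whose error is at most $(1+\eta)\mathrm{DS}_r(G)$ with probability at least $1-\eta$. The mechanism evaluates $y_G(B_j)$ only for $j=O(\varepsilon^{-1}\log N)$.

*Proof.* Write $y_j(G)=y_G(B_j)$. Since $(1+\gamma)(B_j+1)\le B_{j+1}$, neighbors $G,H$ in either order satisfy
$$y_{j+1}(H)\le y_j(G).\tag{4}$$

Let $\Gamma_j(G)=y_j(G)-y_{j+h}(G)$ and $c=1+6\gamma$. Convexity, inequality (4) and $\Lambda^{h-2}\ge4$ give
$$\Gamma_{j+1}(H)\le\frac{\Lambda^h-1}{\Lambda^{h-2}-1}\big(y_{j+1}(H)-y_{j+h-1}(H)\big)\le c\,\Gamma_j(G).$$
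Hence, for $\tau\ge1$, the index
$$j_\tau(G)=\min\{j\ge0:\Gamma_j(G)\le\tau c^j\}$$
changes by at most 1 between neighbors. It is at most $\lceil\log_cR\rceil$, and it is 0 when $\tau\ge R$.

The mechanism has two steps.

1. Choose $i\in\{0,\dots,I\}$ with probability proportional to $e^{-\varepsilon L_i/4}$, where $L_i=\max\{j_{2^i}(G)-J,\ J-j_{2^{i-1}}(G)\}$. For $i=0$ omit the second term. Put $\tau=2^i$.
2. Let $j=j_\tau(G)$, $g(G)=y_{j+h+2}(G)$ and $\nu(G)=100\gamma\tau c^j/\varepsilon$. Output the integer nearest to $g(G)+\nu(G)Z$, where $Z$ has density $\frac12(1+|z|)^{-2}$.

*Privacy.* The first step is $\varepsilon/2$-DP. For the second, fix $\tau$ and a neighbor $H$. By (4), both $g(G)$ and $g(H)$ lie in $[y_{j+h+4}(G),\,y_{j+h}(G)]$. By convexity, this interval has length at most
$$\frac{\Lambda^{h+4}-\Lambda^h}{\Lambda^h-1}\,\Gamma_j(G)\le12\gamma\tau c^j=0.12\,\varepsilon\,\nu(G).$$
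The log-density of $g+\nu Z$ is $(2/\nu)$-Lipschitz in $g$ and 1-Lipschitz in $\ln\nu$. It therefore changes by at most $0.24\varepsilon+\ln c\le\varepsilon/2$.

*Accuracy.* The least $i$ with $j_{2^i}(G)\le J$ has $L_i\le0$. So the chosen $i$ has $L_i<J$, except with probability $(I+1)e^{-\varepsilon J/4}\le\eta/2$. In that case $j<2J$, and either $\tau=1$ or $\Gamma_0(G)>\tau/2$.

Let $\Delta=f(G)-y_G(B^*)$. Then $0\le f(G)-g(G)\le\Delta$. If $j\ge1$, then $\tau c^{j-1}<\Gamma_{j-1}(G)\le\Delta$. If $j=0$, then $\tau=1$ or $\tau<2\Delta$. In both cases $\tau c^j\le\max\{1,2\Delta\}$.

Except with probability $\eta/2$, we also have $|Z|\le2/\eta$. The error before rounding is then at most $(1+\eta/10)\Delta+1/20$. Put $D=\mathrm{DS}_r(G)$. By (3), the final error is an integer no larger than $D+0.21\eta D+0.66$. It is at most $D$ if $\eta D<1$, and at most $(1+\eta)D$ otherwise. ∎

### 5.2. Extremal cuts

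An answer may have $N^{\Omega(k)}$ minimal killing sets of size $k$, as happens with $k$ long parallel paths. Most of them can be ignored. Call a set $S$ of deletable nodes *extremal* if no set $S'$ of deletable nodes has $|S'|\le|S|$ and $\mathrm{Dead}(S')\supsetneq\mathrm{Dead}(S)$.

The next lemma extends the enumeration of important separators [10, 11] to layered AND-OR graphs. The difficulty is that the sinks of each level depend on the unknown deletions below it.

**Lemma 3.** Fix $d$ and $m$. Given a layered AND-OR graph, an OR node $a$ and an integer $k$, one can list a family $\mathcal E_a$ of $2^{O(k)}$ sets of size at most $k$, in $2^{O(k)}$ times polynomial time, with the following property. For every extremal $S$ with $|S|\le k$ and $a\in\mathrm{Dead}(S)$, some $T\in\mathcal E_a$ satisfies $T\subseteq S$ and $a\in\mathrm{Dead}(T)$.

*Proof.* Fix such an $S$. The words "alive" and "dead" refer to it. We give a deterministic polynomial-time procedure that finds $T$ by asking at most $(d+2)k$ questions about $S$, each with a bounded number of possible replies. Trying all sequences of replies then gives $\mathcal E_a$. Runs that cannot be continued, or that output more than $k$ nodes, are discarded.

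*State.* For a set $X$ of nodes, an *$X$-path* starts at an OR node of $X$, passes through OR nodes, and ends at an AND node outside $X$. It stays on one level. A *packing* is a multiset of $X$-paths that uses no deletable node twice. Let $\lambda_\ell(X)$ be the largest size of a packing on level $\ell$, possibly infinite. It can be computed by maximum flow.

The procedure maintains a set $X$ of dead nodes, initially $\{a\}$, and a set of marked nodes of $S$, initially empty. For each level it also keeps a packing $\Pi_\ell$ of $p_\ell$ paths that end at alive nodes, initially empty. Every such path meets $S$, so $\sum_\ell p_\ell\le k$.

*Closure.* Before each step, apply these rules exhaustively.

- (i) Add to $X$ any AND node that has a child in $X$.
- (ii) Add to $X$ any OR node $x$ on a level $\ell$ with $\lambda_\ell(X\cup\{x\})=p_\ell$.

Rule (i) adds only dead nodes. To see that rule (ii) does too, use Menger's theorem to obtain a set $C$ of $p_\ell$ deletable nodes meeting all $(X\cup\{x\})$-paths on level $\ell$. Each path of $\Pi_\ell$ contains exactly one node of $C$, and each node of $C$ lies on exactly one such path.

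Let $S_\ell$ be the part of $S$ on level $\ell$. Let $S'$ consist of the nodes of $S_\ell\cup C$ that reach an alive AND node of this level without passing through another node of $S_\ell\cup C$. Every path on this level to an alive AND node that meets $S_\ell\cup C$ also meets $S'$.

A node $v\in S'\setminus S$ is alive and belongs to $C$. Its path in $\Pi_\ell$ starts at a dead node, so it contains a node $s\in S$ before $v$. We have $s\notin S'$, since otherwise there would be a walk from $X$ through $s$ to an alive AND node that avoids $C$. Distinct nodes $v$ give distinct nodes $s$. Thus $|S'|\le|S_\ell|$.

Now replace $S_\ell$ by $S'$. Lower levels are unaffected. On level $\ell$, dead nodes remain dead, and $x$ is dead after the replacement. By monotonicity, dead nodes on higher levels remain dead. Extremality implies that $x$ was already dead.

*Steps.* Call level $\ell$ *open* if $\lambda_\ell(X)>p_\ell$. There are two cases.

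**Case 1: some level is open.** Take the lowest one. An augmenting path turns $\Pi_\ell$ into a packing with the same endpoints and one more endpoint $y\notin X$. Ask whether $y$ is alive and, if not, ask for a dead child. If $y$ is alive, adopt the larger packing. Otherwise add the child to $X$. By rule (i), the child was not already there.

**Case 2: no level is open.** Let $\partial X$ be the set of OR nodes of $X$ with a child outside $X$.

These nodes are deletable. Indeed, let $C$ be a set of $p_\ell$ deletable nodes meeting all $X$-paths on level $\ell$, and let $x'$ be a child of an OR node of $X\setminus C$ on that level. If $x'$ is an AND node, it lies in $X$, or else an $X$-path would avoid $C$. If $x'$ is an OR node, then $C$ meets all $(X\cup\{x'\})$-paths on the level, and rule (ii) gives $x'\in X$.

If all of $\partial X$ is marked, output $T=\partial X$. Otherwise take an unmarked $v\in\partial X$ and ask whether $v\in S$. If so, mark it. If not, all its children are dead, and we add to $X$ one that is not yet there.

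*Correctness.* At termination $T\subseteq S$. Every AND node of $X$ has a child in $X$, and every OR node of $X\setminus T$ has all its children in $X$. By the definition of the alive set as a least set, $X\subseteq\mathrm{Dead}(T)$.

*Number of questions.* There are at most $k$ replies "alive" and at most $k$ markings. Every other reply adds a new OR node, say on level $\ell$. Since rule (ii) did not apply to that node, level $\ell$ is now open. The following closure changes nothing on levels up to $\ell$. So the next step is in Case 1, on a level at most $\ell$.

Consecutive replies "dead" therefore occur on strictly decreasing levels. It follows that the negative replies come in runs of length at most $d$, each ended by a reply "alive". The total is at most $(d+2)k$. ∎

Lemma 3 treats one answer at a time. To kill many answers at once, we must combine the sets that it lists. Given a family $\mathcal E$, call a set $S$ *$\alpha$-covered* if, under some probability distribution on $\mathcal E$, each element of $S$ lies in the random set with probability at least $\alpha$. The empty set is always covered.

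**Lemma 4.** If $\mathcal E$ consists of $M\ge1$ sets of size at most $k$, then at most $e^k(M2^k)^{1/\alpha}$ sets of size at most $k$ are $\alpha$-covered. They can be listed in time polynomial in this bound.

*Proof.* Given a sequence $v_1,\dots,v_s$ of elements of $\bigcup\mathcal E$, define distributions $\omega_i$ on $\mathcal E$. Let $\omega_0$ be uniform, and put
$$\delta_i=\sum_{E\ni v_i}\omega_{i-1}(E),\qquad \omega_i(E)=\frac{\omega_{i-1}(E)}2\Big(1+\frac{\mathbf 1[v_i\in E]}{\delta_i}\Big).$$
For a fixed prefix, the values $\delta_i$ sum to at most $k$ over all choices of $v_i$. Hence $\prod_i\delta_i$ sums to at most $k^s$ over all sequences of length $s$.

Since $\omega_s(E)\le1$, every $E\in\mathcal E$ satisfies
$$\sum_{i:\,v_i\in E}\ln(1/\delta_i)\le\ln(M2^s).$$
If the sequence orders an $\alpha$-covered set, averaging over $E$ gives $\prod_i\delta_i\ge(M2^s)^{-1/\alpha}$. Each set of size $s$ has $s!$ orderings. So at most $(k^s/s!)(M2^k)^{1/\alpha}$ sets of size $s\le k$ are covered, and summing over $s$ gives the bound.

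Subsets of covered sets are covered, and being covered is a linear feasibility problem. We can thus list the covered sets by adding one element at a time. ∎

### 5.3. Tree-like queries

Put $\theta=1+\gamma/(2q)$, so that $\theta^q\le1+\gamma$, and let $k=\lceil\log_\theta(10RB^*)\rceil$. Give a set of roles the cost $\mathrm{cost}(S)=\theta^{\min\{|S|,k\}}$. Define
$$y_G(B)=\min\Big\{\sum_{a\in Q(G)}\Big(1-\sum_{S\text{ kills }a}z_S\Big)_+\ :\ z\ge0,\ \sum_{S\subseteq V(G)}z_S\,\mathrm{cost}(S)\le B\Big\}.\tag{5}$$

**Lemma 5.** Formula (5) defines a profile of radius $O(\varepsilon^{-1}\log N+\varepsilon^{-3})$.

*Proof.* As the value of a linear program, $y_G$ is convex in $B$. It is non-increasing and lies in $[0,f(G)]$.

Let $G=G'-u$. Replacing each $S$ by $S\setminus V_u$ turns a solution for $G'$ into one for $G$, and by (W) neither its cost nor its value increases. Conversely, take a solution for $G$, replace each $S$ by $S\cup V_u$, and add weight 1 on $V_u$, which kills all the new answers. The value does not increase, and the cost is at most $\theta^q(B+1)$. This proves (2).

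For (3), let $z$ be optimal at $B^*$ and let $\Delta'=f(G)-y_G(B^*)-1/10$. We may assume that $\Delta'>0$. Sets of size at least $k$ have total weight at most $1/(10R)$. After discarding them,
$$\sum_a\min\Big\{1,\sum_{S\text{ kills }a}z_S\Big\}\ge\Delta'.$$

We build a set $U$ of roles greedily, starting from $\emptyset$. Call $\Delta'-|\mathrm{kill}(U)|$ the *deficit*. The sum $\sum_Sz_S|\mathrm{kill}(S)\setminus\mathrm{kill}(U)|$ is at least the deficit. So, while the deficit is positive, some $S$ with $|S|<k$ reduces it by at least a fraction $\theta^{|S|}/B^*$. Add that set to $U$.

Stop when the deficit is no longer positive or the total cost of the added sets reaches $B^*\ln(11/\eta)$. Then $|\mathrm{kill}(U)|\ge(1-\eta/11)\Delta'$, and so $\Delta'\le(1+\eta/10)|\mathrm{kill}(U)|$. Applying $|S|\le\theta^{|S|}/\ln\theta$ to all added sets except the last gives
$$|U|\le k+\frac{B^*\ln(11/\eta)}{\ln\theta}=O\Big(\frac{\log(N/\varepsilon)}{\varepsilon}+\frac{\sqrt{\log N}}{\varepsilon^2}\Big)=O\big(\varepsilon^{-1}\log N+\varepsilon^{-3}\big).$$
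Now apply (1). ∎

The exponential cost has a useful consequence. In a most cost-effective set, every role is indispensable for a constant fraction of the killed weight.

**Lemma 6.** For a tree-like query, (5) can be evaluated exactly in time $(N/\varepsilon)^{O(1/\varepsilon^2)}$ at each budget used in Lemma 2.

*Proof.* By the minimax theorem,
$$y_G(B)=\max_{w\in[0,1]^{Q(G)}}\Big(w(Q(G))-B\max_S\frac{w(\mathrm{kill}(S))}{\mathrm{cost}(S)}\Big).$$
We may therefore restrict (5) to any family of sets that attains the inner maximum for every $w$.

Apply Lemmas 1 and 3, and let $\mathcal E=\bigcup_{a\in Q(G)}\mathcal E_a$. Put $\alpha=1-1/\theta$, and let $\mathcal F$ be the family of $\alpha$-covered sets of size at most $k$. We show that $\mathcal F\cup\{V(G)\}$ suffices.

Sets of size greater than $k$ are dominated by $V(G)$. Among the other sets, choose a maximizer $S$ for which $|\mathrm{Dead}(S)|$ is largest. It is extremal. If its ratio is zero, then $\emptyset\in\mathcal F$ is also a maximizer. Otherwise, optimality gives
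$$w(\mathrm{kill}(S\setminus\{v\}))\le w(\mathrm{kill}(S))/\theta\qquad\text{for all }v\in S.$$

Draw $a\in\mathrm{kill}(S)$ with probability proportional to $w_a$. Lemma 3 provides a set $T_a\in\mathcal E$ with $T_a\subseteq S$ that kills $a$. If $v\notin T_a$, then $S\setminus\{v\}$ kills $a$. Hence $\Pr[v\in T_a]\ge\alpha$ for every $v\in S$, and $S\in\mathcal F$.

By Lemma 4, listing $\mathcal F$ and solving the restricted linear program take time $(R2^k)^{O(1/\alpha)}$. Here $k=O(\varepsilon^{-1}\log(N/\varepsilon))$ and $1/\alpha=O(1/\varepsilon)$. ∎

Lemmas 2, 5 and 6 give our main result.

**Theorem 1.** Fix a dp-schema, a tree-like query $Q$ and $\eta\in(0,1/2]$. For every $\varepsilon\in(0,1]$ there is an $\varepsilon$-DP mechanism $\mathcal A$ on graphs with at most $N$ triples that runs in time $(N/\varepsilon)^{O(1/\varepsilon^2)}$ and satisfies, for every such graph $G$,
$$\Pr\big[\,|\mathcal A(G)-f(G)|\le(1+\eta)\,\mathrm{DS}_r(G)\,\big]\ge1-\eta,\qquad r=O(\varepsilon^{-1}\log N+\varepsilon^{-3}).$$

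For example, the theorem applies to the number of vertices reachable from a given vertex in a directed graph where each vertex owns its outgoing edges.

### 5.4. General queries

When a path joins two counted variables, Lemma 1 is unavailable. We use instead a relaxation in the style of Sherali and Adams [13].

Fix an integer $t\ge1$ and put $\zeta=\gamma/(2q)$. Take nonnegative variables $Z_T$ and $z_{a,T}$ for $a\in Q(G)$ and $T\subseteq V(G)$ with $|T|\le t$. Let $y_G(B)$ be the minimum of $\sum_a(1-z_{a,\emptyset})$ subject to
$$z_{a,\emptyset}\le1,\qquad z_{a,T}\le Z_T,\qquad\sum_T\zeta^{|T|}Z_T\le B,$$
$$z_{a,T}\le\sum_{v\in W}z_{a,T\cup\{v\}}\quad\text{for every witness $W$ of $a$ and every }|T|<t.\tag{6}$$

A minimum-weight witness can be found by trying all assignments and computing shortest paths in the product network. This separates the constraints (6). The ellipsoid method [15] then evaluates $y_G(B)$ in time polynomial in $N^t$ and the bit lengths of $B$ and $\zeta$.

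Rounding uses the following form of Gupta's directed multicut bound [14]. We include the argument for node lengths.

**Lemma 7.** Give the nodes of a directed graph nonnegative lengths $x$ of total $F$. Deleting at most $3F(6F+1)$ nodes of positive length disconnects every ordered pair of zero-length nodes at distance at least 1.

*Proof.* While such a pair $(s,s')$ is connected, let $Y$ be the set of nodes on walks from $s$ to $s'$. Let $d(v)$ be the current distance from $s$ to $v$, not counting $x_v$.

For a uniform $\rho\in(1/3,2/3]$, the expected number of $v\in Y$ with $d(v)<\rho\le d(v)+x_v$ is at most $3x(Y)$. Fix a value of $\rho$ that meets this bound and delete those nodes. Each remaining node of $Y$ is either *near*, with $d(v)+x_v<\rho$, or *far*, with $d(v)\ge\rho$. No near node can now reach a far one. In particular, $s$ cannot reach $s'$.

If $v$ is near, take a former path from $v$ to $s'$. Its nodes after the last near one have total length at least $1/3$, and $v$ no longer reaches them. If $v$ is far, take a former path from $s$ to $v$. Its nodes before the first far one have total length at least $1/3$, and they no longer reach $v$.

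Thus each node belongs to $Y$ in at most $6F+1$ rounds. Summing $3x(Y)$ over the rounds gives the bound. ∎

**Lemma 8.** Let $D=B^*((t+1)/\zeta)^t$ and $K=(10DR)^{1/t}$. The program above defines a profile of radius $O(DK^2)$.

*Proof.* Convexity, monotonicity and the range of $y_G$ are immediate. Let $G=G'-u$. By (W), a solution for $G'$ restricts to one for $G$. Conversely, given a solution for $G$, define
$$z'_{a,T}=\begin{cases}z_{a,T\setminus V_u}&a\in Q(G),\\ \mathbf 1[T\subseteq V_u]&a\notin Q(G),\end{cases}\qquad Z'_T=Z_{T\setminus V_u}+\mathbf 1[T\subseteq V_u].$$
If $W$ meets $V_u$, one term on the right of (6) equals the left side. Otherwise (6) is a constraint for $G$. The value is unchanged and the cost is at most $(1+\zeta)^q(B+1)$. This proves (2).

*Cheap sets.* Call a set of answers *cheap* if there are nonnegative weights $x$ on the roles, of total at most $K$, that give weight at least 1 to every witness of these answers. For each match of such an answer, the endpoints of some pattern are at $x$-distance at least $1/q$ in the product network. Lemma 7, with lengths $qx$, shows that $O(K^2)$ roles kill any cheap set.

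Fix a solution that is optimal at $B^*$ and a set $A\subseteq Q(G)$. Let $M$ be the largest size of a cheap subset of $A$. We claim that
$$\sum_{a\in A}z_{a,\emptyset}\le DM+1/10.\tag{7}$$

*Routing.* Let $w:A\to[0,1]$ have total $|w|$. Route as much weight as possible onto witnesses, using at most $w_a$ for answer $a$ and putting load at most $|w|/K$ on each role. By linear programming duality, the unrouted weight equals
$$\sum_aw_a\min\{1,\mathrm{dist}_x(a)\}-\frac{|x|}K|w|$$
for some weights $x\ge0$ of total $|x|$. Here $\mathrm{dist}_x(a)$ is the least weight of a witness of $a$. This expression is at most the $w$-weight of $\{a:\mathrm{dist}_x(a)>|x|/K\}$. That set is empty if $x=0$, and is otherwise cheap by rescaling $x$. So the unrouted weight is at most $M$.

Let $w^v_a$ be the weight of $a$ routed through the role $v$. Then $w^v:A\to[0,1]$ and $|w^v|\le|w|/K$. For $|T|<t$, the constraints give
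$$\sum_aw_az_{a,T}\le MZ_T+\sum_v\sum_aw^v_a\,z_{a,T\cup\{v\}}.$$

Start from $w\equiv1$ and $T=\emptyset$, and apply this inequality recursively to depth $t$. Each term at depth $t$ is at most $RK^{-t}Z_T$. Each $T$ arises from at most $(t+1)^t$ sequences of roles, and $\sum_TZ_T\le B^*\zeta^{-t}$. The total is at most $DM+DRK^{-t}$, which is (7).

*Covering.* Define $\Delta'$ and the deficit as in Lemma 5. Applied to the answers not yet killed, (7) gives a cheap set whose size is at least a fraction $1/D$ of the deficit. Killing $\lceil D\ln(11/\eta)\rceil$ such sets in turn takes $O(DK^2)$ roles and kills at least $(1-\eta/11)\Delta'$ answers. Together with (1), this gives (3). ∎

Take $t=\lceil4n/\xi\rceil$. Then $DK^2=O(D^3N^{\xi/2})$ and $D=O(\varepsilon^{-t-1}\sqrt{\log N})$. Lemma 2 now gives the following theorem.

**Theorem 2.** Fix a dp-schema, any query $Q$ of Section 4.1, $\eta\in(0,1/2]$ and $\xi\in(0,1)$. For every $\varepsilon\in(0,1]$ there is an $\varepsilon$-DP mechanism on graphs with at most $N$ triples that runs in time $N^{O(1/\xi)}\mathrm{poly}(1/\varepsilon)$. With probability at least $1-\eta$, its error is at most $(1+\eta)\mathrm{DS}_r(G)$, where $r=O_\xi(N^\xi\varepsilon^{-O(1/\xi)})$.

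## 6. Lower Bounds

Call a mechanism *$r$-exact* if it returns $f(G)$ with probability at least $1/2$ whenever $\mathrm{DS}_r(G)=0$. Any mechanism whose error is at most a multiple of $\mathrm{DS}_r$ with that probability is $r$-exact.

### 6.1. The radius

A standard packing argument, as in [7], shows that the radius of Theorem 1 has the right order. Consider counting the distinct `?x` in `?y p ?x`, with subjects as centers.

For $1\le i\le N/(r+1)$, let $G_i$ consist of $r+1$ individuals that point to the same $i$ objects. Then $f(G_i)=i$ and $\mathrm{DS}_r(G_i)=0$. On the empty graph, an $r$-exact $\varepsilon$-DP mechanism must therefore return each such $i$ with probability at least $e^{-\varepsilon(r+1)}/2$. Hence
$$2e^{\varepsilon(r+1)}\ge\lfloor N/(r+1)\rfloor,$$
and $r=\Omega(\varepsilon^{-1}\log N)$ for large $N$.

### 6.2. The schema

Suppose now that each triple comes with an arbitrary owner, such as the source that contributed it. Let $Q_0$ be the tree-like query that counts the distinct `?x` in `?x start/p* end`.

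**Theorem 3.** Fix $\varepsilon>0$, $C\ge1$ and $\xi\in(0,1/14]$, and let $k=\lfloor1/(7\xi)\rfloor$. Suppose that, with arbitrary owners, $Q_0$ has an $N^\xi$-exact $\varepsilon$-DP mechanism running in time $O(N^C)$. Then $k$-Clique on $n$ vertices has a randomized algorithm running in time $O(n^{6C+1})$.

*Proof.* Let the vertex set be $[n]$, with $n$ large, and put $N=n^6$ and $K=\lfloor n^{1/k}\rfloor$. Then $K\ge N^\xi+k$. Order $[n]^k$ lexicographically. We construct for each $b\in[n]^k$ a monotone formula $\Phi_b$ of size $O(n^5)$, with one variable per vertex, such that:

> for $|S|\le K$, $\Phi_b(S)$ is true exactly when $S^k$ contains a clique $z\ge b$.

Take a prime $P\in(n,2n]$. By [18], every set of at most $K$ vertices is mapped injectively by one of the functions $v\mapsto(\lambda v\bmod P)\bmod K^2$, $1\le\lambda<P$.

For such a function $\chi$ and colors $c_1,\dots,c_k$, let $\psi_{\chi,c}$ express that vertices $z_i\in S$ with colors $c_i$ form a clique $z\ge b$. Adjacency of $z_i$ and $z_j$ is the disjunction of $u\wedge v$ over edges with $\chi(u)=c_i$ and $\chi(v)=c_j$. The condition $z\ge b$ is a monotone combination of the conditions $z_i=b_i$ and $z_i>b_i$. Each of these is a disjunction of the suitable vertices of color $c_i$. Replace every empty disjunction by the conjunction of all $n$ variables, which is false when $|S|\le K$.

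Set $\Phi_b=\bigwedge_\chi\bigvee_c\psi_{\chi,c}$. A clique $z\ge b$ in $S$ satisfies the conjunct of every $\chi$. Conversely, the conjunct of a function that is injective on $S$ identifies such a clique. There are at most $2n$ functions and $n^2$ color vectors, and each $\psi_{\chi,c}$ has size $O(n^2)$.

Turn $\Phi_b$ into a directed series-parallel network. A variable $v$ becomes a path of two triples owned by $v$. Disjunction becomes series composition, and conjunction becomes parallel composition. Removing $S$ disconnects the source from the sink exactly when $\Phi_b(S)$ holds. Use the predicate `start` on the triples leaving the source and `p` on all others, and name the sink `end`.

Suppose a clique exists, and let $z^*$ be the largest. We maintain a bounded number of disjoint intervals of $[n]^k$, one of which contains $z^*$, starting from the whole set. Let $b_1<\dots<b_\ell$ be their left endpoints. Form $G$ from the networks of $\Phi_{b_1},\dots,\Phi_{b_\ell}$, which share only the node `end`. It has at most $N$ triples.

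Say $z^*$ lies in interval $i$, and let $S^*$ be its vertex set. Then $f(G-S^*)=\ell-i$. No superset of $S^*$ of size at most $K$ disconnects a further source, so $\mathrm{DS}_{N^\xi}(G-S^*)=0$. By privacy, the mechanism returns $\ell-i$ on $G$ with probability at least $\pi=e^{-\varepsilon k}/2$.

Run the mechanism $O(\log n)$ times on $G$. Keep each interval $j$ for which $\ell-j$ appears with frequency at least $\pi/2$. At most $2/\pi$ intervals survive, and the one containing $z^*$ survives with probability at least $1-1/n$. Halve the survivors and repeat. After $O(\log n)$ rounds all intervals are single tuples, and we test each for being a clique. ∎

Under the randomized Exponential Time Hypothesis, the exponent needed for $k$-Clique grows linearly with $k$ [19]. With arbitrary owners, radius $N^\xi$ then requires time $N^{\Omega(1/\xi)}$ as $\xi\to0$. In particular, no polynomial-time mechanism attains radius $N^{o(1)}$, for any fixed $\varepsilon$. Under a dp-schema, Theorem 1 gives logarithmic radius for the same query.

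## 7. Related Work

### 7.1. Private query answering

Elastic sensitivity [3] and its SPARQL version [1] bound sensitivity join by join. Residual sensitivity [4] is neighborhood optimal for full conjunctive queries under tuple-level privacy. R2T [5] handles joins with user-level privacy, and Knop and Steinke [21] count distinct elements using maximum flow. None of these treats recursion. The mechanism of Chen and Zhou [20] starts from explicit provenance formulas. Its error depends on how many of them mention an individual, even when that individual is dispensable. Hayder et al. [23] study which neighbor relation is appropriate under inference rules.

The closest guarantees are those of Shifted Inverse [6] and of Linder et al. [7]. They apply to property paths, but take superpolynomial time. Brown et al. [22] obtain efficient mechanisms for monotone statistics, with accuracy measured on random subsamples that omit a constant fraction or more of the individuals. Restricted sensitivity [24] and projections to bounded-degree graphs [25] exploit degree bounds, which do not limit the sensitivity of reachability.

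### 7.2. Sources of the techniques

Lemma 2 combines the interleaving of [6] with smooth sensitivity [9]. Geometrically spaced interleaving also appears in [22], and convex relaxations are used as private scores in [26].

The exchange argument in Lemma 3 is the pushing argument for important separators [10, 11]. Kratsch and Wahlström [27] use closest cuts to handle one layer of pair constraints. Anand et al. [28] count important separators over all subsets of terminals. Lemma 4 is related to Shearer's inequality and to fractional edge cover bounds [29], and its proof adapts the weight update for specialists [12].

The formulas in Theorem 3 follow Marx's use of perfect hashing [16]. The interval search follows the left-set method of Ogiwara and Watanabe [17].

## 8. Conclusions

Under a dp-schema, and for a fixed query and fixed $\varepsilon$, distinct answers to property path queries can be counted privately in polynomial time with error governed by down sensitivity. Multiplicity bounds are unnecessary. For tree-like queries, the error matches that of Shifted Inverse up to a factor $1+\eta$ and a constant factor in the radius.

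Two limitations remain. For queries that are not tree-like we reach only radius $N^\xi$. Theorem 3 does not exclude an improvement there, because it abandons star-shaped ownership. Also, the exponents in our running times are large, so the mechanisms establish tractability but are not ready for a query engine.
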